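\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\zbb}{\mathbb{Z}}
\newcommand{\hbb}{\mathbb{H}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ima}{Im}

\title{Clustering of threshold graphs under pinched negative curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The threshold model joins two points of a uniform Poisson process on a Riemannian manifold when their distance is at most $t$. Rinke and Weber showed that two neighbours of a vertex are less likely to be adjacent in hyperbolic space than in Euclidean space. We ask how far this comparison extends to complete simply connected manifolds with curvature $-b^2\le K\le -1$. For surfaces, it holds at all points and all thresholds if and only if $b\le 2$, that is, exactly under \textit{quarter pinching}. For large thresholds, the same value is critical in every dimension $d\ge2$. If $1<b\le2$, the largest possible adjacency probability is $\exp(-(d-1)(1-b/2)t+o(t))$. If $b>2$, we construct for each large $t$ the universal cover of a closed manifold on which this probability has average at least $1-1/b-o(1)$, and also at least $0.639$ when $d=2$. At sufficiently high vertex density, these negatively curved models have a larger limiting clustering coefficient than every Euclidean threshold model of the same dimension.
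\end{abstract}

\vspace{0.2cm}
\noindent\textbf{Keywords:} Random geometric graphs, clustering coefficient, latent space models, Cartan--Hadamard manifolds, quarter pinching

\vspace{0.2cm}
\noindent\textbf{2020 Mathematics Subject Classification:} Primary 05C80, 60D05; secondary 53C20, 60G55.

\section{Introduction}

The triangles of a spatial random graph carry information about the space in which its vertices lie. In the threshold model on a Riemannian manifold, the relevant quantity is the \textit{clustering tendency} $p_t(x)$. It is the probability that two neighbours of a vertex at $x$ are adjacent to each other, and it does not depend on the vertex density. In $\rbb^d$ it is a constant $\overline p_d$, with $\overline p_2=1-3\sqrt3/(4\pi)\approx0.5865$.

\citet{RinkeWeber2026} proved that the clustering tendency of hyperbolic space is below $\overline p_d$ and decreases as the curvature becomes more negative. In dimension two they also showed that it decays exponentially in $t$. They proposed extending the analysis to variable curvature, and using clustering to infer the latent geometry. Both proposals lead to the same question: does negative curvature lower clustering when it is not constant?

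Two effects compete. Negative curvature makes geodesics spread, which separates the neighbours of a vertex. Variable curvature, however, can place most of the volume of a ball in a few narrow bundles of directions, which brings the neighbours together. A volume count suggests where the balance lies. If $-b^2\le K\le-1$, a ball of radius $t$ has volume at least of order $e^{(d-1)t}$. A ball of radius $t/2$, whose vertices form a clique, has volume at most of order $e^{(d-1)bt/2}$. One such clique can therefore outweigh the rest of a large neighbourhood only if $b\ge2$.

We show that $b=2$ is indeed the critical value. This requires two facts that the volume count does not give. On surfaces, the comparison holds up to and including $b=2$ at \emph{every} threshold, although the margin vanishes as $t\to0$. For $b>2$, in any dimension, a few cliques can dominate the neighbourhood of a \emph{typical} point of a periodic manifold, and they can do so strongly enough to exceed the Euclidean value.

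\subsection{Contributions}

All manifolds below are complete and simply connected, with $-b^2\le K\le-1$.

\begin{enumerate}[label=(\roman*)]
\item \textbf{The comparison on quarter-pinched surfaces.} For $d=2$ and $b\le2$, we prove that $p_t(x)<\overline p_2$ for all $x$ and all $t>0$.
\item \textbf{Counterexamples beyond quarter pinching.} For $d=2$, any $b>2$ and all sufficiently large $t$, we construct a closed surface, depending on $t$, on whose universal cover the average of $p_t$ exceeds $0.639$. The constant in (i) is thus optimal, even for the averaged statement.
\item \textbf{A transition in every dimension.} For $1<b\le2$, we determine the exact exponential rate of the largest average clustering tendency as $t\to\infty$. It is $-(d-1)(1-b/2)$. For $b>2$, the largest average is at least $1-1/b-o(1)$. Its lower limit therefore jumps from $0$ to more than $1/2$ as $b$ passes $2$, and tends to $1$ as $b\to\infty$.
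\end{enumerate}

The examples have mixed Poisson degree laws. For large $t$, neither this feature nor the dependence of the manifold on $t$ can be removed; see Section~\ref{SubsecLarge}.

\subsection{Literature}

The threshold model goes back to \citet{Gilbert1961}, and \citet{Penrose2003} treats the Euclidean theory. The constants $\overline p_d$ were computed by \citet{Dall2002}. The closest work is \citet{RinkeWeber2026}, whose comparison is the case $b=1$ of the problem studied here. For variable curvature, \citet{Hayashi2026} expand path and triangle counts on a fixed closed manifold as the threshold tends to zero, and identify a correction involving scalar curvature. We know of no earlier comparison for variable curvature that covers all thresholds.

High clustering in a hyperbolic setting is familiar from the model of \citet{Krioukov2010}; see \citet{Gugelmann2012} and \citet{Candellero2016}. There the vertices are confined to a disc whose radius equals the threshold, and most of them lie near its boundary. In our models the vertices are uniform on a complete manifold, and no neighbourhood is truncated.

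Quarter pinching is known to be critical for a different question. \citet{DalBo2009,DalBo2019} show that it forces the volume entropy to equal the critical exponent of a nonuniform lattice, and that this can fail under any weaker pinching. Their examples inflate balls by changing the curvature inside cusps, and we owe to them the idea of letting a region of modified curvature dominate the volume of a ball. We modify half-spaces instead of horoballs, and we must control how the volume is divided among them as seen from a typical point.

Our constructions also use the separation of totally geodesic hypersurfaces by reflections \citep{Millson1976,Long1987}, orbit counting \citep{Eskin1993}, and the Poisson--Dirichlet weights of the random energy model \citep{Ruelle1987,Pitman1997}.

\subsection{Outline}

Section~\ref{SecModel} defines the limiting statistics and states the results. Section~\ref{SecUpper} proves the upper bounds, and Section~\ref{SecLower} constructs the examples. Section~\ref{SecConclusion} lists the cases left open. The proofs of two computational lemmas are in the appendix.

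\section{Threshold Models under Variable Curvature}\label{SecModel}

Without homogeneity, the clustering tendency varies from point to point. We first show that on the universal cover of a closed manifold the graph statistics converge to spatial averages. We then state the results in terms of these averages.

\subsection{Foundations}

Let $(M,g)$ be a complete simply connected Riemannian manifold of dimension $d\ge2$, with sectional curvature $K$, distance $d_g$ and volume measure $\lambda_g$. Put $n\coloneqq d-1$. For $b\ge1$, let $\Hcal_d(b)$ be the class of such manifolds with $-b^2\le K\le-1$. We write $B_t(x)$ for the closed ball, $V_t(x)$ for its volume, and
\[
p_t(x)\coloneqq V_t(x)^{-2}\,\lambda_g^{\otimes2}\bigl\{(y,z)\in B_t(x)^2 : d_g(y,z)\le t\bigr\}.
\]
The symbols $\breve g$, $\breve d$ and $\breve B$ refer to the hyperbolic space $\hbb^d$ of curvature $-1$, and $\breve V_t(b)$ is the volume of a ball of radius $t$ in constant curvature $-b^2$. We use the standard comparison theorems for Jacobi fields, hinges and volumes; see \citet{Chavel2006}.

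The \textit{threshold model} with density $\delta>0$ and threshold $t>0$ has as vertices the atoms of a Poisson process with intensity $\delta\lambda_g$. Distinct vertices are adjacent if their distance is at most $t$. The local clustering coefficient of a vertex is the fraction of adjacent pairs among its neighbours, and is zero if there are fewer than two neighbours.

We call $M$ \textit{periodic} if it is given as the universal cover of a closed manifold $\Gamma\backslash M$. For a $\Gamma$-invariant function $f$, let $\avg f$ be its volume average over $\Gamma\backslash M$. Fix a bounded Borel fundamental domain $D$, enumerate its translates, and let $E_j$ be the union of the first $j$ of them. As in \citet{RinkeWeber2026}, degrees and local clustering coefficients are computed in the full graph. Set $\psi(u)\coloneqq1-e^{-u}(1+u)$.

\begin{proposition}\label{PropLimit}
Let $M$ be periodic. As $j\to\infty$, the fraction of vertices in $E_j$ of degree $k$ converges in probability to $\avg{e^{-\delta V_t}(\delta V_t)^k/k!}$. The average of the local clustering coefficients of the vertices in $E_j$ converges in probability to
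\[
C_M(\delta,t)\coloneqq\avg{\psi(\delta V_t)\,p_t}.
\]
\end{proposition}

\begin{proof}
We follow \citet[Section~5]{RinkeWeber2026}. Consider an invariant $[0,1]$-valued score of a vertex $x$ that depends only on the vertices in $B_t(x)$. The total scores of the translates of $D$ are identically distributed and have finite variance. Each is independent of all but a bounded number of the others. By Chebyshev's inequality and the Mecke equation, the average score in $E_j$ converges in probability to the spatial average of the expected score of a vertex added at $x$. Such a vertex has a $\operatorname{Poisson}(\delta V_t(x))$ number of neighbours, and given their number these are independent and uniform on $B_t(x)$. Both formulas follow.
\end{proof}

In particular, the limiting degree law has mean $\mu=\delta\avg{V_t}$, and $C_M(\delta,t)\uparrow\avg{p_t}$ as $\delta\to\infty$. The Euclidean model with mean degree $\mu$ has limiting clustering coefficient $\psi(\mu)\overline p_d$. The formula of \citet{Dall2002} can be written as
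\[
\overline p_d=\frac{3\int_0^{\pi/3}\sin^d\theta\,d\theta}{2\int_0^{\pi/2}\sin^d\theta\,d\theta}.
\]
This is decreasing in $d$, and $\overline p_3=15/32<1/2$.

\subsection{Main results}

Define
\[
P_d(b,t)\coloneqq\sup\bigl\{\avg{p_t} : M\in\Hcal_d(b)\text{ periodic}\bigr\}.
\]

\begin{theorem}[Surfaces]\label{ThmSurfaces}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $M\in\Hcal_2(2)$, then $p_t(x)<\overline p_2$ for all $x\in M$ and $t>0$.
\item If $b>2$, then
\[
\liminf_{t\to\infty}P_2(b,t)\ge\frac{4\pi}{3\sqrt3\,(45\zeta(3))^{1/3}}=0.6394\ldots>\overline p_2.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Arbitrary dimension]\label{ThmGeneral}
Let $d\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Let $1<b\le2$. There is a constant $C_d$, depending only on $d$, such that $p_t(x)\le C_d\,e^{-(d-1)(1-b/2)t}$ for all $M\in\Hcal_d(b)$, $x\in M$ and $t>0$. Moreover,
\[
\lim_{t\to\infty}\frac1t\log P_d(b,t)=-(d-1)\Bigl(1-\frac b2\Bigr).
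\]
\item If $b>2$, then $\liminf_{t\to\infty}P_d(b,t)\ge1-1/b$.
\end{enumerate}
\end{theorem}

For the clustering coefficient itself, the theorems have the following consequence.

\begin{corollary}\label{CorCoefficient}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item On a periodic $M\in\Hcal_2(2)$, every threshold model with mean degree $\mu\ge2$ has a strictly smaller limiting clustering coefficient than the planar Euclidean model with mean degree $\mu$.
\item Let $d\ge2$ and $b>2$. For every sufficiently large $t$ there is a periodic $M\in\Hcal_d(b)$ such that $C_M(\delta,t)>\overline p_d$ for all sufficiently large $\delta$. These models have a larger limiting clustering coefficient than any threshold model on $\rbb^d$.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $\psi$ is convex on $[0,1]$ and concave on $[1,\infty)$. Its tangent at $\mu\ge2$ takes the value $1-e^{-\mu}(1+\mu+\mu^2)>0$ at the origin, and hence lies above $\psi$ on $[0,\infty)$. So $\avg{\psi(\delta V_t)}\le\psi(\mu)$, and Theorem~\ref{ThmSurfaces}(i) gives (i). For (ii), choose $M$ with $\avg{p_t}>\overline p_d$ and let $\delta\to\infty$. Such an $M$ exists by Theorem~\ref{ThmSurfaces}(ii) if $d=2$, and by Theorem~\ref{ThmGeneral}(ii) if $d\ge3$.
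\end{proof}

\section{Upper Bounds}\label{SecUpper}

We bound the clustering tendency in two ways. The first estimates the volume of a common neighbourhood and is effective for large thresholds. The second compares the directions of the neighbours with the uniform distribution. On quarter-pinched surfaces the two together cover all thresholds.

\subsection{Large thresholds}\label{SubsecLarge}

Assume $K\le-1$. For $y\in B_t(x)$ with $r\coloneqq d_g(x,y)>0$, put $S(y)\coloneqq B_r(x)\cap B_t(y)$. Ordering two neighbours by their distance from $x$ gives
\begin{equation}\label{EqLens}
p_t(x)\le\frac{2\sup_y\lambda_g(S(y))}{V_t(x)}.
\end{equation}
Let $\sigma$ be the complete unit-speed geodesic with $\sigma(0)=x$ and $\sigma(r)=y$. Suppose that $z\in S(y)$ has nearest point $\sigma(u)$ on $\sigma$, at distance $h$. Comparison for right-angled hinges yields
\begin{equation}\label{EqFermi}
\cosh u\,\cosh h\le\cosh r,\qquad\cosh(r-u)\cosh h\le\cosh t.
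\end{equation}

\begin{proposition}\label{PropUpper}
If $M\in\Hcal_d(b)$ with $b\le2$, then $p_t(x)\le C_de^{-n(1-b/2)t}$. Under the sole curvature assumption $K\le-1$,
\begin{equation}\label{EqRegular}
p_t(x)\le C_d\,e^{-nt/2}\,\frac{\sup_yV_t(y)}{V_t(x)}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume $t\ge2\log4$. Put $u_0\coloneqq r-t/2$ and $t'\coloneqq t/2+\log4\le t$. By \eqref{EqFermi}, we have $u+h\le r+\log4$ and $r-u+h\le t+\log4$. These inequalities give $|u-u_0|+h\le t'$, so $S(y)\subseteq B_{t'}(\sigma(u_0))$. Now \eqref{EqLens} and volume comparison yield $p_t(x)\le2\breve V_{t'}(b)/\breve V_t(1)$, which is the first claim. If only $K\le-1$ is assumed, the ratio $V_s(\sigma(u_0))/\breve V_s(1)$ is still nondecreasing in $s$. Hence $\lambda_g(S(y))\le V_t(\sigma(u_0))\,\breve V_{t'}(1)/\breve V_t(1)$, and \eqref{EqRegular} follows.
\end{proof}

Inequality~\eqref{EqRegular} restricts the form of any example. On a periodic manifold, the degree law in Proposition~\ref{PropLimit} is Poisson only if $V_t$ is constant, and then $p_t\le C_de^{-nt/2}$ for any pinching. Also, on a fixed periodic manifold, $\sup V_t/\inf V_t$ stays bounded as $t\to\infty$ by the Bishop--Gromov inequality. Examples with $\avg{p_t}$ bounded away from zero must therefore vary with $t$, and their degree laws cannot be Poisson for large $t$.

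\subsection{Quarter-pinched surfaces}

Throughout this subsection $d=2$ and $c\coloneqq\cosh t$. Let $q(c)$ denote the clustering tendency of $\hbb^2$ at threshold $t$.

\begin{lemma}\label{LemHyperbolic}
For $c>1$,
\[
q(c)=\frac{3c(c+1)\arccos\frac c{c+1}+(c-1)\sqrt{2c+1}-\pi(3c-1)}{\pi(c-1)^2}.
\]
The function $q$ is convex and decreasing, with $q(1+)=\overline p_2$ and $q(7)=0.4005\ldots$.
\end{lemma}

The proof is in Appendix~\ref{AppHyperbolic}. The next lemma contains the geometric estimates.

\begin{lemma}\label{LemThree}
Let $M\in\Hcal_2(2)$ and $x\in M$, and put $\eta\coloneqq\breve V_t(1)/V_t(x)\in(0,1]$. Then
\begin{align}
p_t(x)&\le q(c)+\frac{(c-1)^2}{8\pi(c+1)},\label{EqFirst}\\
p_t(x)&\le q(c)+(1-q(c))(1-\eta)^2,\label{EqSecond}\\
p_t(x)&\le4\eta/\pi.\label{EqThird}
\end{align}
\end{lemma}

\begin{proof}
In polar coordinates at $x$, write the area element as $J(r,\theta)\,dr\,d\theta$. The ratio $J(r,\theta)/\sinh r$ is nondecreasing in $r$, and $\sinh r\le J(r,\theta)\le\frac12\sinh2r$. Hence
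\[
m(\theta)\coloneqq\frac1{c-1}\int_0^tJ(r,\theta)\,dr\in[1,\Lambda],\qquad\Lambda\coloneqq\frac{c+1}2,
\]
and the mean of $m$ over the circle is $1/\eta$.

The distance between two points of $M$ is at least the distance between the points of $\hbb^2$ with the same polar coordinates. For fixed directions, the indicator that the latter distance is at most $t$ is nonincreasing in each radius on $[0,t]$. Indeed, the ball of radius $t$ around either point is convex and contains the origin. Moreover, given its direction, the radius of a uniform point of $B_t(x)$ stochastically dominates the law with density $\sinh r/(c-1)$, because the likelihood ratio is nondecreasing.

Let $\omega(\vartheta)$ be the probability that two points of $\hbb^2$ at angle $\vartheta$, with independent radii of density $\sinh r/(c-1)$ on $[0,t]$, are within distance $t$. We have shown that
\begin{equation}\label{EqAngular}
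p_t(x)\le\eta^2\iint\omega(\theta-\theta')\,m(\theta)\,m(\theta')\,\frac{d\theta\,d\theta'}{4\pi^2}.
\end{equation}
The mean of $\omega$ is $q(c)$. Since $\omega$ is a mixture of indicators of arcs $[-\gamma,\gamma]$, its $j$th Fourier coefficient for $j\ne0$ is a mixture of numbers $\sin(j\gamma)/(\pi j)$, and is at most $1/\pi$. Parseval's identity bounds the right-hand side of \eqref{EqAngular} by $q(c)+\eta^2\operatorname{Var}(m)/\pi$. Averaging $(\Lambda-m)(m-1)\ge0$ gives
\[
\eta^2\operatorname{Var}(m)\le(\Lambda\eta-1)(1-\eta)\le\frac{(\Lambda-1)^2}{4\Lambda}=\frac{(c-1)^2}{8(c+1)}.
\]
This proves \eqref{EqFirst}.

Next, substitute $m=1+(m-1)$ in \eqref{EqAngular}, and use $\omega\le1$ in the term that is quadratic in $m-1\ge0$. The resulting bound is $q(c)(2\eta-\eta^2)+(1-\eta)^2$, which is \eqref{EqSecond}.

For \eqref{EqThird}, we estimate $S(y)$ in the coordinates $(u,h)$ of \eqref{EqFermi}. On each side of $\sigma$, the area element is at most $\cosh(2h)\,du\,dh$, since $K\ge-4$. On $S(y)$ we have $r-t\le u\le r$ and $h\le t$, and for such $h$,
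\[
2\int_0^h\cosh(2h')\,dh'=\sinh2h\le2\tanh t\,\cosh^2h.
\]
Use the first inequality in \eqref{EqFermi} for $u\ge r-t/2$ and the second for $u<r-t/2$. This gives
\begin{align*}
\lambda_g(S(y))&\le2\tanh t\left(\int_{r-t/2}^r\frac{\cosh^2r}{\cosh^2u}\,du+\int_{t/2}^t\frac{\cosh^2t}{\cosh^2u}\,du\right)\\
&=2\tanh t\,\sinh(t/2)\left(\frac{\cosh r}{\cosh(r-t/2)}+\frac{\cosh t}{\cosh(t/2)}\right).
\end{align*}
The last expression increases with $r$ and equals $4(c-1)$ at $r=t$. As $V_t(x)=2\pi(c-1)/\eta$, inequality \eqref{EqThird} follows from \eqref{EqLens}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSurfaces}(i)]
Recall that $\overline p_2>0.586$. By Lemma~\ref{LemHyperbolic}, the right-hand side of \eqref{EqFirst} is convex in $c$ and tends to $\overline p_2$ as $c\downarrow1$. At $c=7$ it is less than $0.401+9/(16\pi)<0.581$. It is therefore strictly below $\overline p_2$ on $(1,7]$.

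Now let $c>7$, so that $q(c)<0.401$. If $\eta\le0.45$, then \eqref{EqThird} gives $p_t(x)<0.573$. If $\eta>0.45$, then \eqref{EqSecond} gives $p_t(x)\le0.401+0.599\cdot0.55^2<0.583$.
\end{proof}

\section{Lower Bounds}\label{SecLower}

The examples are obtained from $\hbb^d$ by shrinking the metric by a factor $a<b$ on regions bounded by hyperplanes. These regions occupy a vanishing fraction of the volume. Nevertheless, they contain almost all of the ball of radius $t$ around a typical point, since a region at distance $\rho$ contributes a volume of order $e^{na(t-\rho)}$. We first make this precise. We then arrange the regions along the Farey tessellation in dimension two, and at random in general dimension.

\subsection{Two-coloured metrics}

Fix $1<a<b$ and $\kappa\in(0,1)$ with $a\le\kappa^2b$. Constants denoted by $C$ may change from line to line and never depend on $t$.

Choose $L>1$ and a smooth nonincreasing function $\chi:\rbb\to[1/a,1]$ that equals $1$ on $(-\infty,1]$ and $1/a$ on $[L,\infty)$. For a closed half-space $H\subset\hbb^d$, let $\rho_H$ be the signed distance to $\partial H$, positive inside $H$, and put $g_H\coloneqq\chi(\rho_H)^2\breve g$. The sectional curvatures of a metric $e^{2f}\breve g$ have the form
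\[
e^{-2f}\bigl(-1+O(|\nabla^2f|+|\nabla f|^2)\bigr),
\]
and the gradient and Hessian of $\rho_H$ have operator norm at most one. By taking $L$ large, we can make the first two derivatives of $\log\chi$ so small that $g_H$ satisfies
\begin{equation}\label{EqCurvature}
-a^2/\kappa^2\le K\le-\kappa^2.
\end{equation}
We fix such a choice of $\chi$ and $L$.

\begin{definition}
A \textit{colouring} of $\hbb^d$ consists of a family of hyperplanes at mutual distances greater than $2L$, called \textit{interfaces}, and a colour, black or white, for each component of their complement. The two sides of each interface must have different colours. The associated metric is $g\coloneqq\varphi^2\breve g$, where $\varphi(y)$ is the value of $\chi$ at the hyperbolic distance from $y$ to the white set.
\end{definition}

If the white set is empty, we read this as $\varphi=1/a$. Locally, $g$ agrees with a metric $g_H$. So $g$ is smooth and satisfies \eqref{EqCurvature}, and it is complete because $\breve d/a\le d_g\le\breve d$. The rescaled metric $\kappa^2g$ belongs to $\Hcal_d(b)$. Consequently, for a colouring lifted from a closed hyperbolic manifold,
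\begin{equation}\label{EqRescale}
P_d(b,\kappa t)\ge\avg{p_t},
\end{equation}
where the right-hand side is computed for $g$. Near an interface we have $g=\breve g$, so interfaces are totally geodesic for $g$. Since $g$-geodesics between two points are unique, the half-spaces bounded by an interface are $g$-convex.

Let $x$ lie in a white component $\Omega$. We call the interfaces $W_i$ that bound $\Omega$ its \textit{faces}. Let $H_i$ be the closed half-space behind $W_i$, let $o_i$ be the point of $W_i$ nearest to $x$, and put $\rho_i\coloneqq\breve d(x,o_i)$. The sets $\Omega$ and $H_i$ partition $\hbb^d$, and $d_g=\breve d$ on the convex set $\overline\Omega$. For $y\in H_i$, the geodesics from $o_i$ to $x$ and to $y$ form an angle of at least $\pi/2$. Hinge comparison in curvature $-\kappa^2$ gives
\begin{equation}\label{EqGate}
d_g(x,y)\ge\rho_i+d_g(o_i,y)-C_0\ge\rho_i+\breve d(o_i,y)/a-C_0,\qquad C_0\coloneqq\kappa^{-1}\log4.
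\end{equation}
This applies in particular to $g_H$, which comes from a colouring with one interface.

For a point $x\notin H$ at distance $\rho$ from $H$, define
\[
F(\rho,t)\coloneqq\lambda_{g_H}\{y\in H: d_{g_H}(x,y)\le t\}.
\]

\begin{lemma}\label{LemHalfSpace}
We have $F(\rho,t)\le Ce^{na(t-\rho)}$ for all $\rho,t>0$. There is $c_*\in(0,\infty)$ such that $F(\rho,t)\sim c_*e^{na(t-\rho)}$ whenever both $\rho\to\infty$ and $t-\rho\to\infty$.
\end{lemma}

This is proved in Appendix~\ref{AppHalfSpace}. To apply it to a general colouring, put
\[
v_i\coloneqq\lambda_g(B_t(x)\cap H_i),\qquad A_i\coloneqq\{y\in H_i:d_{g_{H_i}}(x,y)\le t\}.
\]
Call $y\in A_i$ \textit{obstructed} if the part in $H_i$ of the $g_{H_i}$-geodesic from $x$ to $y$ comes within hyperbolic distance $L$ of an interface other than $W_i$. Let $O_i$ be the $g_{H_i}$-volume of the obstructed points.

\begin{lemma}\label{LemLocal}
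Let $t\ge2$, let $x$ be white, and put $\rho_*\coloneqq\inf_i\rho_i$.
\begin{enumerate}[label=(\roman*)]
\item We have $v_i\le a^dF(\rho_i,t)$ and $|v_i-F(\rho_i,t)|\le a^dO_i$.
\item We have $p_t(x)\ge Z_t(x)/N$, where
\[
Z_t(x)\coloneqq\frac{\sum_iv_i^2}{\bigl(\breve V_t(1)+\sum_iv_i\bigr)^2}
\]
and $N\le Ce^{na(t/2-\rho_*)_+}$. If $\rho_*\ge t/2+C_0$, one may take $N=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\Omega\cup H_i$ is an intersection of half-spaces bounded by interfaces, so it is $g$-convex. On this set $g_{H_i}\le g\le a^2g_{H_i}$. Hence $B_t(x)\cap H_i\subseteq A_i$, and $\lambda_g\le a^d\lambda_{g_{H_i}}$ on $A_i$. If $y\in A_i$ is unobstructed, its $g_{H_i}$-geodesic from $x$ consists of a hyperbolic segment in $\overline\Omega$ and a path in $H_i$ along which $\varphi=\chi(\rho_{H_i})$. The two metrics agree along this geodesic. So $y\in B_t(x)$, and the two volume densities agree at $y$. This proves (i).

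By \eqref{EqGate}, $B_t(x)\cap H_i\subseteq B_{t-\rho_i+C_0}(o_i)$. If $\rho_i\ge t/2+C_0$, this ball has diameter at most $t$. Otherwise put $R\coloneqq t/2-\rho_i+C_0+1$. Every point of the ball is within $g$-distance $t/2-1$ of $B_R(o_i)\subseteq\breve B_{aR}(o_i)$, and the latter set is covered by $Ce^{naR}$ hyperbolic unit balls. In both cases $B_t(x)\cap H_i$ splits into at most $N$ Borel sets of $g$-diameter at most $t$. By the Cauchy--Schwarz inequality, the pairs in $B_t(x)\cap H_i$ at distance at most $t$ have measure at least $v_i^2/N$. Finally, $\lambda_g(B_t(x)\cap\Omega)\le\breve V_t(1)$, which gives (ii).
\end{proof}

\subsection{Surfaces}

In the upper half-plane, consider the Eisenstein series
\[
\Ecal(z,a)\coloneqq\sum_{\gamma\in\Gamma_\infty\backslash\mathrm{PSL}_2(\zbb)}(\Ima\gamma z)^a,\qquad a>1,
\]
where $\Gamma_\infty$ is the group of integer translations. Its constant term at $a=2$ is
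\begin{equation}\label{EqConstantTerm}
\int_0^1\Ecal(x+iy,2)\,dx=y^2+\phi\,y^{-1},\qquad\phi\coloneqq\frac{\pi\zeta(3)}{2\zeta(4)}=\frac{45\zeta(3)}{\pi^3};
\end{equation}
see \citet[Chapter~3]{Iwaniec2002}. Let $Q$ be the ideal triangle with vertices $0,1,\infty$.

\begin{lemma}\label{LemEisenstein}
For $a\ge2$,
\[
\frac1\pi\int_Q\frac{\Ecal(z,2a)}{\Ecal(z,a)^2}\,\lambda_{\breve g}(dz)\ge\frac4{3\sqrt3}\,\phi^{-1/3}=\frac{4\pi}{3\sqrt3\,(45\zeta(3))^{1/3}}.
\]
\end{lemma}

\begin{proof}
Since $a\mapsto\log\Ecal(z,a)$ is convex, the integrand is nondecreasing in $a$, and we may take $a=2$. The triangle $Q$ consists of three fundamental domains of $\mathrm{PSL}_2(\zbb)$. Unfold the numerator, and then apply Jensen's inequality in $x$ together with \eqref{EqConstantTerm}. The left-hand side becomes
\[
\frac3\pi\int_0^\infty\!\!\int_0^1\frac{y^4}{\Ecal(x+iy,2)^2}\,\frac{dx\,dy}{y^2}
\ge\frac3\pi\int_0^\infty\frac{du}{(1+\phi u^3)^2}
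=\frac3\pi\cdot\frac{4\pi}{9\sqrt3}\,\phi^{-1/3},
\]
where $u=1/y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSurfaces}(ii)]
Take $2<a<b$. Because $a>2$, we can choose $\tau$ with
\begin{equation}\label{EqTau}
\frac1a<\tau<\frac2{a+2}<\frac12.
\end{equation}
Put $s\coloneqq(1-\tau)t$. All limits below are as $t\to\infty$.

\smallskip
\noindent\textit{Step 1: the surface.} Define $l_s$ by $\sinh(l_s/2)\sinh s=1$, so that $l_s\sim4e^{-s}$. Let $Y_s$ be the hyperbolic pair of pants with three geodesic boundary components of length $l_s$. By the collar lemma \citep[Chapters~3 and~4]{Buser1992}, the boundary lines of its universal cover have pairwise disjoint open $s$-neighbourhoods.

Let $k$ be the least odd integer above $t$, and define $s'$ by $l_{s'}=kl_s$. Then $s'=s-\log k+o(1)$. Sending the three boundary loops of $Y_s$ to $1,1,-2\in\zbb/k\zbb$ defines a $k$-fold cover of $Y_s$. Each of these elements generates $\zbb/k\zbb$, so the cover has three boundary components, each of length $kl_s$. Colour the cover white, and glue it along these components to a black copy of $Y_{s'}$.

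The result is a closed hyperbolic surface. In its universal cover, the lifts of the three curves are at mutual distance at least $2s'$, so they define a colouring for large $t$. In the associated metric, the white part of the closed surface has area $2\pi k$ and the black part has area at most $2\pi$.

\smallskip
\noindent\textit{Step 2: the distances to the faces.} The pair of pants $Y_s$ is the double of a right-angled hexagon $Q_s$ with three short sides of length $l_s/2$. Its three long sides have length $2\ell$, where $2\sinh\ell\,\sinh(l_s/4)=1$. Thus $\ell=s+o(1)$. Each white component of $\hbb^2$ is isometric to the union of the images of $Q_s$ under the group generated by the reflections in the long sides.

Place $Q_s$ so that it has the same centre and axes of symmetry as $Q$, with the short sides facing the vertices of $Q$. The long sides then converge to the sides of $Q$, and the three reflections converge as well. Let $W$ be the line containing the short side that faces $\infty$. The function $\breve d(\cdot,W)-s$ converges locally uniformly to a Busemann function at $\infty$. The limit vanishes at $i$, which is the limit of the midpoint of an adjacent long side, so it equals $-\log\Ima z$. The corresponding statement holds at $0$ and $1$ by symmetry.

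The reflections in the sides of $Q$ generate the Farey tessellation and permute the Ford horocycles $\{\Ima\gamma z=1\}$. Using the same words in the three reflections for $Q_s$ and for $Q$, we index the faces bijectively by the vertices $\gamma^{-1}\infty$ of this tessellation. For each fixed $z$ in the interior of $Q$ and each $\gamma\in\Gamma_\infty\backslash\mathrm{PSL}_2(\zbb)$, we obtain
\begin{equation}\label{EqFord}
e^{-(\rho_\gamma(z)-s)}\longrightarrow\Ima\gamma z.
\end{equation}
Distinct faces satisfy $\rho_\gamma+\rho_{\gamma'}\ge2s$, so \eqref{EqFord} also gives $\rho_*=s+O(1)$.

For $u\ge0$, at most $Ce^u$ faces have $\rho_\gamma\le s+u$. Indeed, at most one has $\rho_\gamma<s$. The $s$-neighbourhood of each of the others contains an open unit disc inside $\breve B_{u+2}(z)$, and these discs are disjoint. Therefore
\begin{equation}\label{EqTail}
\sum_{\rho_\gamma>s+u}e^{-a(\rho_\gamma-s)}\le Ce^{-(a-1)u},
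\end{equation}
uniformly in $t$.

\smallskip
\noindent\textit{Step 3: the clustering tendency.} Let $x$ be any white point whose position in its hexagon is $z$. By \eqref{EqGate}, each $A_\gamma$ lies within hyperbolic distance $a\tau t+O(1)$ of $W_\gamma$. By \eqref{EqTau} we have $a\tau<2(1-\tau)$, so this distance is less than $2s'-L$ for large $t$. The part in $H_\gamma$ of a $g_{H_\gamma}$-geodesic from $x$ to a point of $A_\gamma$ stays in $A_\gamma$. Hence no point is obstructed, and $v_\gamma=F(\rho_\gamma,t)$.

Lemma~\ref{LemHalfSpace} and \eqref{EqFord} now give
\[
v_\gamma/(c_*e^{a\tau t})\longrightarrow(\Ima\gamma z)^a.
\]
By \eqref{EqTail}, the sums of these quantities and of their squares also converge. Since $a\tau>1$, we have $\breve V_t(1)=o(e^{a\tau t})$. Since $\tau<1/2$, Lemma~\ref{LemLocal}(ii) applies with $N=1$. Thus
\[
\liminf_{t\to\infty}\,\inf_x\,p_t(x)\ge\frac{\Ecal(z,2a)}{\Ecal(z,a)^2},
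\]
where the infimum is over the white points with position $z$.

The white part of the closed surface consists of $2k$ hexagons of area $\pi$, and its share of the total area tends to one. By Fatou's lemma, $\liminf\avg{p_t}$ is at least the left-hand side in Lemma~\ref{LemEisenstein}. The claim follows from that lemma and \eqref{EqRescale}.
\end{proof}

\subsection{Arbitrary dimension}

In higher dimensions we select the interfaces at random from a fixed family of hyperplanes. Let $\widehat\Gamma$ be a discrete cocompact group of isometries of $\hbb^d$ that contains the reflection in some hyperplane $W_0$. One may take the group given by the automorphisms over $\zbb[\sqrt2]$ of the form $-\sqrt2x_0^2+x_1^2+\dots+x_d^2$; see \citet{Borel1963} and \citet{Millson1976}.

As a finitely generated linear group, $\widehat\Gamma$ is residually finite. By cocompactness, the elements that move some point by at most $R$ form finitely many conjugacy classes. Hence, for every $R>0$, there is a normal subgroup $\Gamma(R)$ of finite index whose nontrivial elements move every point by more than $R$. The next lemma is a version of the reflection argument of \citet{Long1987}.

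\begin{lemma}\label{LemSeparation}
Let $W$ be the mirror of a reflection in $\widehat\Gamma$, and let $\gamma\in\Gamma(R)$ satisfy $\gamma W\ne W$. Then $\breve d(y,\gamma W)>R/2$ for every $y\in W$.
\end{lemma}

\begin{proof}
Write $r_W$ for the reflection in $W$. By normality, $r_{\gamma W}r_W=\gamma\,(r_W\gamma^{-1}r_W^{-1})$ lies in $\Gamma(R)$. This element is nontrivial and moves $y$ by $2\breve d(y,\gamma W)$.
\end{proof}

Fix $\Gamma\coloneqq\Gamma(5L)$, and call the members of the orbit $\Wcal\coloneqq\Gamma W_0$ \textit{walls}. They are at mutual distance at least $5L/2$. The components of their complement, called \textit{cells}, are the vertices of a tree whose edges are the walls. The walls are the lifts of a closed totally geodesic hypersurface in the closed hyperbolic manifold $\Gamma\backslash\hbb^d$. For such a family, the counting theorem of \citet{Eskin1993} (see also \citealp{Parkkonen2017}) provides $c_\Wcal>0$ such that, for each $x\in\hbb^d$,
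\begin{equation}\label{EqCounting}
\#\{W\in\Wcal:\breve d(x,W)\le\rho\}\sim c_\Wcal\,e^{n\rho}\qquad\text{as }\rho\to\infty.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{ThmGeneral}]
The upper bounds are contained in Proposition~\ref{PropUpper}. For the lower bounds, fix $\tau\in(1/a,1)$ and put
\[
s\coloneqq(1-\tau)t,\qquad\varepsilon\coloneqq t^{-2},\qquad k\coloneqq\lceil\varepsilon e^{ns}\rceil,\qquad R\coloneqq at+L+1.
\]
As $t\to\infty$, we have $k\to\infty$ and $\varepsilon/k\sim e^{-ns}$.

\smallskip
\noindent\textit{Step 1: a random periodic colouring.} Let $\Gamma'\coloneqq\Gamma\cap\Gamma(4R)$. To each of the finitely many $\Gamma'$-orbits of walls, attach an independent random involution of $\zbb/k\zbb$ as follows. With probability $1-\varepsilon$ it is the identity. With probability $\varepsilon$ it is $j\mapsto J-j$ for a uniform $J\in\zbb/k\zbb$, and the walls of the orbit are then called \textit{active}.

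Consider labellings of the cells by $\zbb/k\zbb$ in which the labels on the two sides of each wall are related by its involution. Since the cells form a tree, there are exactly $k$ such labellings, one for each label of a given cell. Choose one uniformly. Colour a cell black if its label is $0$ and white otherwise, and take as interfaces the walls at which the colour changes. Every interface is active.

The group $\Gamma'$ permutes the $k$ labellings, and the experiment has finitely many outcomes. So a single subgroup $\Gamma''\le\Gamma'$ of finite index preserves all the colourings that can occur. In particular, every outcome is periodic.

By Lemma~\ref{LemSeparation}, distinct walls that meet a ball $\breve B_R(x)$ lie in distinct $\Gamma'$-orbits. Their involutions are therefore independent, and the label at $x$ is uniform and independent of them. Since $B_t(x)$ is convex and lies in $\breve B_{at}(x)$, the colouring of $\breve B_R(x)$ determines $p_t(x)$. It follows that
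\[
f_t(x)\coloneqq\ebb\bigl[p_t(x)\mathbf 1\{x\text{ is white}\}\bigr]
\]
is invariant under the group $\Gamma$, which does not depend on $t$. Now average over $\Gamma''\backslash\hbb^d$. Because $\varphi\le1$, with equality on the white set,
\begin{equation}\label{EqAverage}
\ebb\avg{p_t}\ge\frac1{\lambda_{\breve g}(D)}\int_Df_t\,d\lambda_{\breve g},
\end{equation}
where $D$ is a fixed fundamental domain of $\Gamma$.

\smallskip
\noindent\textit{Step 2: the volumes behind the faces.} Fix $x$ not on a wall. It is white with probability $1-1/k\to1$, and we condition on this event. Write $\rho_W\coloneqq\breve d(x,W)$. Only walls with $\rho_W\le t$ can contribute to $B_t(x)$. Call such a wall \textit{marked} if it is active and the cell immediately behind it has label $0$. Revealing the involutions in order of distance from $x$ shows that these walls are marked independently, each with probability $\varepsilon/k$. The faces within distance $t$ are exactly the marked walls that no other marked wall separates from $x$.

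Put $\xi_W\coloneqq v_W/(c_*e^{na\tau t})$ for faces and $\xi_W\coloneqq0$ for other walls. Fix $U>0$. By \eqref{EqCounting}, the probability of a marked wall with $\rho_W<s-U$ is at most $Ce^{-nU}$. By \eqref{EqCounting} and Lemmas~\ref{LemHalfSpace} and~\ref{LemLocal}(i),
\[
\ebb\sum_{\rho_W>s+U}\xi_W\le Ce^{-ns}\sum_{\rho_W>s+U}e^{-na(\rho_W-s)}\le Ce^{-n(a-1)U}.
\]
The constants in these two bounds do not depend on $U$.

It remains to treat the window $|\rho_W-s|\le U$. By \eqref{EqCounting} and independence, the points $\rho_W-s$ of the marked walls in this window converge in law to a Poisson process on $[-U,U]$ with intensity $c_\Wcal ne^{nu}\,du$. The $L$-neighbourhoods of the walls are at mutual distance at least $L/2$, so a path of hyperbolic length at most $at$ meets at most $Ct$ of them. This has two consequences for a wall $W$, conditionally on its being marked. First, it fails to be a face with probability at most $Ct\varepsilon/k$. Second, for a given $y\in A_W$, the probability that the $g_{H_W}$-geodesic from $x$ to $y$ comes within distance $L$ of another active wall is at most $Ct\varepsilon$. By Fubini's theorem,
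\[
\ebb\bigl[O_W\mathbf 1\{W\text{ is a face}\}\bigm|W\text{ is marked}\bigr]\le Ct\varepsilon\,F(\rho_W,t).
\]
Since $t\varepsilon\to0$, Lemmas~\ref{LemHalfSpace} and~\ref{LemLocal}(i) show that
\[
\ebb\sum_{|\rho_W-s|\le U}\bigl|\xi_W-\mathbf 1\{W\text{ is marked}\}\,e^{-na(\rho_W-s)}\bigr|\longrightarrow0.
\]

Letting $t\to\infty$ and then $U\to\infty$, we conclude that $(\sum\xi_W,\sum\xi_W^2)$ converges in law to $(\sum\xi_j,\sum\xi_j^2)$. Here $(\xi_j)$ is a Poisson process on $(0,\infty)$ with $c_\Wcal v^{-1/a}$ expected points above $v$. As $a>1$, its sum is almost surely finite and positive. As $a\tau>1$, we have $\breve V_t(1)=o(e^{na\tau t})$. Hence $Z_t(x)$ converges in law to
\[
Z\coloneqq\frac{\sum_j\xi_j^2}{(\sum_j\xi_j)^2}.
\]
The mean of $Z$ is a classical Poisson--Dirichlet moment \citep{Pitman1997}, and we recall the calculation. We have $\ebb e^{-u\sum\xi_j}=e^{-\Psi(u)}$, where $\Psi(u)$ is a positive multiple of $u^{1/a}$. The identity $v^{-2}=\int_0^\infty ue^{-uv}\,du$ and the Mecke equation give
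\[
\ebb Z=-\int_0^\infty u\Psi''(u)e^{-\Psi(u)}\,du=\Bigl(1-\frac1a\Bigr)\int_0^\infty\Psi'(u)e^{-\Psi(u)}\,du=1-\frac1a.
\]
Since $0\le Z_t\le1$, it follows that
\begin{equation}\label{EqMeanZ}
\liminf_{t\to\infty}\ebb\bigl[Z_t(x)\mathbf 1\{x\text{ is white},\ \rho_*\ge s-U\}\bigr]\ge1-\frac1a-Ce^{-nU}.
\end{equation}

\smallskip
\noindent\textit{Step 3: the case $b>2$.} Take $2<a<b$ and $1/a<\tau<1/2$. For large $t$, on the event in \eqref{EqMeanZ}, Lemma~\ref{LemLocal}(ii) applies with $N=1$. As $U$ is arbitrary, $\liminf f_t(x)\ge1-1/a$ for almost every $x$. Some outcome of the experiment attains at least the expectation in \eqref{EqAverage}. Fatou's lemma and \eqref{EqRescale} therefore give $\liminf P_d(b,t)\ge1-1/a$. Letting $a\uparrow b$ proves (ii).

\smallskip
\noindent\textit{Step 4: the case $1<b\le2$.} Now $\tau>1/a>1/2$. On the event in \eqref{EqMeanZ}, we have $N\le Ce^{naU}e^{na(\tau-1/2)t}$. Choosing $U$ so that the right-hand side of \eqref{EqMeanZ} is positive gives
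\[
\liminf_{t\to\infty}e^{na(\tau-1/2)t}f_t(x)>0
\]
for almost every $x$. By Fatou's lemma, \eqref{EqAverage} and \eqref{EqRescale},
\[
\liminf_{t\to\infty}\frac1t\log P_d(b,t)\ge-\frac{na}\kappa\Bigl(\tau-\frac12\Bigr).
\]
Let $\tau\downarrow1/a$, then $\kappa\uparrow1$, and then $a\uparrow b$. The right-hand side tends to $-n(1-b/2)$, which completes the proof of (i).
\end{proof}

\section{Conclusion}\label{SecConclusion}

On surfaces, the Euclidean--hyperbolic clustering comparison extends to variable curvature exactly as far as quarter pinching. In every dimension, any weaker pinching permits the comparison to be reversed at large thresholds, even though the curvature is at most $-1$ everywhere and the manifold has a compact quotient. A clustering coefficient above the Euclidean value is therefore compatible with a negatively curved latent space.

Two questions remain open. For $d\ge3$, our results give $p_t(x)<\overline p_d$ when $b<2$ and $t$ is large, but they do not decide whether this holds for all $t$, or at $b=2$. For $b>2$, we do not know whether $P_d(b,t)$ converges, or to what value. Theorem~\ref{ThmSurfaces}(ii) shows that the bound $1-1/b$ is not the answer for surfaces with $b$ close to $2$.

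\section{Appendix}

\subsection{Proof of Lemma~\ref{LemHyperbolic}}\label{AppHyperbolic}

\begin{proof}
Fix $x\in\hbb^2$. Let $T(c)=4\pi^2(c-1)^2q(c)$ be the measure of the pairs $(y,z)$ for which all sides of the triangle $xyz$ have length at most $t$. By polar coordinates and the law of cosines, the hyperbolic cosines $c_1,c_2,c_3$ of the three sides have density
\[
4\pi\,(1+2c_1c_2c_3-c_1^2-c_2^2-c_3^2)^{-1/2}
\]
on the part of $(1,\infty)^3$ where the bracket is positive. This density is symmetric, so we may restrict to triangles in which $xy$ is the longest side and multiply by three. Thus
\[
T(c)=6\pi\int_1^cA(v)\,dv,
\]
where $A(\cosh r)$ is the area of the intersection of two discs of radius $r$ whose centres are $r$ apart.

An equilateral triangle with side $t$ has angle $\gamma=\arccos(c/(c+1))$ and area $\pi-3\gamma$. For $r=t$, the intersection is the union of two sectors of angle $2\gamma$, which overlap in two such triangles. Hence
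\[
A(c)=4\gamma(c-1)-2(\pi-3\gamma)=(4c+2)\gamma-2\pi.
\]
We have $d\gamma/dc=-1/((c+1)\sqrt{2c+1})$. The numerator in the statement of the lemma therefore has derivative $\frac32A(c)$, and it vanishes at $c=1$. This proves the formula, and in particular
\[
q(7)=\frac{168\arccos(7/8)+6\sqrt{15}-20\pi}{36\pi}=0.4005\ldots.
\]
Furthermore, $A(1)=0$ and
\[
A'(c)=4\gamma-2\sin\gamma,\qquad A''(c)=-\frac{2(c+2)}{(c+1)^2\sqrt{2c+1}}.
\]
Since $A''$ is negative and increasing, $A'$ is decreasing and convex. Integration by parts gives
\[
q(c)=\frac3{2\pi}\int_0^1(1-u)\,A'\bigl(1+u(c-1)\bigr)\,du.
\]
So $q$ is decreasing and convex, and $q(1+)=\frac3{4\pi}\bigl(\frac{4\pi}3-\sqrt3\bigr)=\overline p_2$.
\end{proof}

\subsection{Proof of Lemma~\ref{LemHalfSpace}}\label{AppHalfSpace}

\begin{proof}
Fix $o\in\partial H$, and let $x_\rho$ be the point at distance $\rho$ from $o$ on the outward perpendicular. By \eqref{EqGate}, the set defining $F(\rho,t)$ lies in $\breve B_{a(t-\rho+C_0)}(o)$. As $g_H\le\breve g$, this gives the upper bound.

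For $y\in H$, put $\beta_\rho(y)\coloneqq d_{g_H}(x_\rho,y)-\rho$. The first variation formula gives $\partial_\rho\beta_\rho(y)=\cos\vartheta-1$, where $\vartheta$ is the angle at $x_\rho$ between the geodesics to $o$ and to $y$. The second geodesic is hyperbolic until it meets $\partial H$, say at $w$. In the right-angled triangle $x_\rho ow$,
\[
\cos\vartheta=\frac{\tanh\rho}{\tanh\breve d(x_\rho,w)}\ge\tanh\rho.
\]
Since $1-\tanh\rho$ is integrable, $\beta_\rho$ converges uniformly on $H$ to a function $\beta$. It thus suffices to prove that
\[
G(u)\coloneqq e^{-nau}\,\lambda_{g_H}\{y\in H:\beta(y)\le u\}
\]
has a finite positive limit as $u\to\infty$.

The function $\beta$ is $1$-Lipschitz for $g_H$, and $\beta(y)\ge\breve d(o,y)/a-C_0$ by \eqref{EqGate}. Let $y_\theta(r)$ be the unit-speed hyperbolic ray from $o$ in a direction $\theta$ of the open hemisphere pointing into $H$. Eventually this ray stays in the region where $g_H=a^{-2}\breve g$. From then on, $\beta(y_\theta(r))-r/a$ is nonincreasing. It is bounded below by $-C_0$, so it converges to some $h(\theta)\in[-C_0,\infty)$.

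Write $G(u)$ in hyperbolic polar coordinates at $o$ and substitute $r=au+v$. The integrand is bounded by $e^{nv}\mathbf 1\{v\le aC_0\}$, and it converges almost everywhere to $a^{-d}2^{-n}e^{nv}\mathbf 1\{v<-ah(\theta)\}$. By dominated convergence,
\[
G(u)\longrightarrow c_*\coloneqq\frac1{a^d\,2^n\,n}\int e^{-nah(\theta)}\,d\theta\in(0,\infty),
\]
where the integral is over the hemisphere.
\end{proof}

\end{document}
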